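# A short proof of the error bound for least squares regression estimates with additional errors in the variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares estimation of a regression function is studied for samples in which both variables carry additional errors. Fromkorth and Kohler (2009) bounded the $L_2$ error of such estimates under a local entropy condition. A short and self-contained proof of their theorem is given. It rests on a single lemma, which is proved by one union bound over nets chosen in order of increasing norm. No peeling is needed, and no result of empirical process theory is assumed. The proof also gives explicit constants and works under a weaker entropy condition.

*AMS classification:* Primary 62G08; secondary 60E15.

*Key words and phrases:* chaining, errors in variables, least squares estimates, local entropy, nonparametric regression, rate of convergence.

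## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ whose last component is square integrable. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. Suppose that only perturbed values $(\bar X_i,\bar Y_i)=(\bar X_{i,n},\bar Y_{i,n})$ are available, and that a function from a class $\mathcal F_n$ is fitted to them by least squares:

$$\bar m_n\in\arg\min_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n|f(\bar X_i)-\bar Y_i|^2. \tag{1}$$

The perturbations may be biased and dependent. The question is how much they add to the $L_2$ error $\int|\bar m_n-m|^2d\mu$.

Kohler (2006) answered this question for perturbations of the $Y_i$. Fromkorth and Kohler (2009) allowed perturbations of both variables, for classes of Lipschitz functions. Their proof has three parts. The first is a deterministic lemma. The second is a fixed design bound, which combines peeling with a chaining inequality of van de Geer (2000, Corollary 8.3). The third is a ratio inequality for empirical norms, quoted from Kohler (2006). We know of no other proof of their theorem.

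The general methods for such problems also use substantial tools. Local Rademacher complexities (Bartlett, Bousquet and Mendelson (2005)) rely on Talagrand's concentration inequality. Closest to our approach are the offset processes of Liang, Rakhlin and Sridharan (2015), in which a quadratic term is subtracted from a linear process. Their chaining bounds, however, use covering numbers of the whole class instead of local ones, and their deviation bound assumes a comparison of empirical and population norms. Kanade, Rebeschini and Vaškevičius (2022) obtain exponential tails for offset processes with bounded data from an exponential Efron–Stein inequality. From these two papers we take the offset formulation and its symmetrization.

Here both probabilistic parts of the proof of Fromkorth and Kohler, including the results quoted in them, are replaced by one elementary lemma. The idea is to select nets greedily *in order of increasing norm*. If the $k$-th point of such a net has norm at most $R$, then so have all its predecessors. Hence $k$ is bounded by a covering number of the part of the class within radius $R$. A union bound that gives the $k$-th point the weight $k^{-2}$ therefore handles all radii at once.

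Chaining is classical (Dudley (1967)). Weighted union bounds inside a chain, leading to a separate bound at each index, appear in Audibert and Bousquet (2007), Maurer (2010) and Chu and Raginsky (2023); see Xu (2026) for their history. Bahmani (2022) starts a chain with an approximation that does not increase the norm. What we add is the choice of the weights by rank in norm-ordered nets, which we have not seen used for this purpose.

### 1.1 Notation

The Euclidean norm and inner product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|f\|^2=\int f^2d\mu$. For $x_1^n=(x_1,\dots,x_n)$ we write $f(x_1^n)$ for the vector $(f(x_1),\dots,f(x_n))$.

For $A\subseteq\mathbb R^n$, let $N(u,A)$ be the least number of closed Euclidean balls of radius $u$, with arbitrary centres, that cover $A$. For a class $\mathcal G$ of functions, $\mathcal N_2(u,\mathcal G,x_1^n)$ is the corresponding number for the distance $n^{-1/2}|f(x_1^n)-g(x_1^n)|$. The local classes are

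$$\mathcal F_n(g,\delta)=\Big\{f-g:\ f\in\mathcal F_n,\ \frac1n\sum_{i=1}^n|f(x_i)-g(x_i)|^2\le\delta\Big\},$$

where the dependence on $x_1^n$ is suppressed. An integral whose lower limit exceeds its upper limit is zero.

As in Fromkorth and Kohler (2009), $a_n=O_{\mathbf P}(b_n)$ means that $\mathbf P\{a_n>c\,b_n\}\to0$ for some fixed $c$. A measurable minimizer in (1) is assumed to exist. Our classes are uniformly bounded and separable under locally uniform convergence, so all suprema below can be taken over countable sets.

### 1.2 Outline

Section 2 states the theorem and a finite sample version of it. Section 3 contains the lemma and the proofs of both theorems.

## 2 Main results

We work under the following assumptions.

**(A1)** For some $K,\sigma_0>0$,
$$K^2\,\mathbf E\big\{e^{(Y-m(X))^2/K^2}-1\,\big|\,X\big\}\le\sigma_0^2\quad\text{a.s.}$$

**(A2)** We have $|m|\le\beta$, where $1<\beta\le\beta_n$. Every $f\in\mathcal F_n$ maps $\mathbb R^d$ into $[-\beta_n,\beta_n]$ and has Lipschitz constant at most $L_n$.

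**(A3)** The vectors $Y_1^n$ and $\bar X_1^n$ are conditionally independent given $X_1^n$.

Nothing is assumed about $\bar Y_1^n$.

**Theorem 1** (Fromkorth and Kohler (2009)). *Assume (A1)–(A3). There are $c_1,c_2>0$, depending only on $K$ and $\sigma_0$, with the following property. Suppose that $\delta_n\to0$, that $n\delta_n/\beta_n^2\to\infty$, and that*

$$\sqrt n\,\frac{\delta}{\beta_n^2}\ge c_1\int_{c_2\delta/\beta_n^2}^{\sqrt\delta}\sqrt{\log\mathcal N_2\Big(\frac u{4\beta_n},\mathcal F_n(g,\delta),x_1^n\Big)}\,du \tag{2}$$

*for all $\delta\ge\delta_n/4$, all $x_1^n$ and all $g\in\mathcal F_n\cup\{m\}$. Then*

$$\|\bar m_n-m\|^2=O_{\mathbf P}(Z_n)\quad\text{and}\quad\frac1n\sum_{i=1}^n|\bar m_n(\bar X_i)-m(X_i)|^2=O_{\mathbf P}(Z_n),$$

*where $Z_n=\inf_{h\in\mathcal F_n}Z_n(h)$ and*

$$Z_n(h)=\frac1n\sum_{i=1}^n|Y_i-\bar Y_i|^2+\frac{L_n^2}n\sum_{i=1}^n|X_i-\bar X_i|^2+\delta_n+\|h-m\|^2 .$$

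We prove this with

$$\kappa=\max\{1,K,\sigma_0\},\qquad c_1=800\kappa,\qquad c_2=1/c_1,$$

by way of the following stronger statement.

**Theorem 2.** *Assume (A1)–(A3). Fix $n$, $h\in\mathcal F_n$ and $\delta_n>0$, and suppose that*

$$\sqrt n\,\frac{\delta}{\beta_n}\ge c_1\int_{c_2\delta/\beta_n}^{\sqrt\delta}\sqrt{\log\mathcal N_2\Big(\frac u4,\mathcal F_n(h,\delta),x_1^n\Big)}\,du \tag{3}$$

*for all $\delta\ge\delta_n$ and all $x_1^n$. Then, with probability at least $1-12\exp\big(-n\delta_n/(4c_1^2\beta_n^2)\big)$,*

$$\max\Big\{\|\bar m_n-m\|^2,\ \frac1n\sum_{i=1}^n|\bar m_n(\bar X_i)-m(X_i)|^2\Big\}\le676\,Z_n(h). \tag{4}$$

**Remark 1.** In formula (7) of Fromkorth and Kohler (2009) the term $-1$ of (A1) is printed inside the exponent, and in their formula (29) it is outside. Both readings are covered here. Since $1+x\le e^x$ and $ex\le e^x$, either one bounds $\mathbf E\{e^{(Y-m(X))^2/K^2}|X\}$ by $e^{\sigma_0^2/K^2}$. Jensen's inequality then gives

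$$\mathbf E\big\{e^{(Y-m(X))^2/\kappa^2}\,\big|\,X\big\}\le e^{\sigma_0^2/\kappa^2}\le e, \tag{5}$$

and this is all we use.

**Remark 2.** Condition (3) improves the dependence on $\beta_n$. Let $\mathcal F_n$ lie in a linear space of dimension $K_n$. Comparing volumes bounds the covering number in (3) by $(1+8\sqrt\delta/u)^{K_n}$, so the integral is at most $6\sqrt{K_n\delta}$. Thus every $\delta_n\ge36c_1^2\beta_n^2K_n/n$ is admissible. The corresponding term in Corollary 1 of Fromkorth and Kohler (2009) is $\beta_n^5K_n/n$.

## 3 Proofs

In this section $\epsilon=1/100$.

### 3.1 Preliminaries to the proof of Theorem 2

**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_n)$ have independent centred components with $\mathbf Ee^{\xi_i^2}\le e$. Let $0\in A\subseteq\mathbb R^n$, put $A_R=\{a\in A:|a|\le R\}$, and suppose that for some $\rho>0$*

$$\int_{\epsilon R^2/\sqrt n}^{R}\sqrt{\log N(u/4,A_R)}\,du\le\epsilon R^2\qquad\text{for all }R\ge\rho. \tag{6}$$

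*Let $\Phi:A\to\mathbb R^n$ be 1-Lipschitz with $\Phi(0)=0$. Then $U=\sup_{a\in A}\big(\langle\xi,\Phi(a)\rangle-|a|^2\big)$ satisfies*

$$\mathbf P\{U>\rho^2+t/\epsilon^2\}\le5e^{-t}\quad(t\ge0)\qquad\text{and}\qquad\mathbf Ee^{\epsilon^2U/2}\le6e^{\epsilon^2\rho^2/2}.$$

**Proof.** The second bound follows from the first, because $1+\frac12\int_0^\infty e^{t/2}\,5e^{-t}dt=6$. The first is trivial for $t<1$, so let $t\ge1$. We may assume that $A$ is finite, since (6) passes to subsets and $U$ is an increasing limit of maxima over finite subsets containing $0$. Put $S(a)=\langle\xi,\Phi(a)\rangle$.

*The nets.* List the points of $A$ in order of nondecreasing norm. For $j\in\mathbb Z$, go through the list and keep a point if its distance from every point kept earlier exceeds $2^j$. Call the kept points $z_{j,1}=0,z_{j,2},\dots$, and let $\pi_j(a)$ be the first of them within distance $2^j$ of $a$. This point equals $a$ or precedes it in the list. Hence

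$$|a-\pi_j(a)|\le2^j,\qquad|\pi_j(a)|\le|a|,\qquad\pi_j(a)=0\ \text{ if }|a|\le2^j. \tag{7}$$

If $|z_{j,k}|\le R$, then $z_{j,1},\dots,z_{j,k}$ all lie in $A_R$, and no ball of radius $2^j/4$ contains two of them. So for every $R$,

$$|z_{j,k}|\le R\quad\Longrightarrow\quad k\le N(2^j/4,A_R). \tag{8}$$

*The union bound.* We have $\mathbf Ee^{s\xi_i}\le e^{2s^2}$ for all real $s$, by the usual argument (cf. Vershynin (2018), Section 2.5). For $|s|\le1$ use $e^x\le x+e^{x^2}$ and Jensen's inequality, and for $|s|>1$ use $s\xi_i\le s^2/4+\xi_i^2$. Markov's inequality, applied to $e^{\sqrt y\langle\xi,v\rangle/r}$ and to $e^{|\xi|^2}$, now gives, for $r,y>0$ and $|v|\le r$,

$$\mathbf P\{\langle\xi,v\rangle>3r\sqrt y\}\le e^{-y}\qquad\text{and}\qquad\mathbf P\{|\xi|^2>n+t\}\le e^{-t}.$$

Take $r=2^{j+1}$ and $y=2\log k+|j|+t$. Outside an event of probability at most

$$e^{-t}\Big(1+\sum_{j\in\mathbb Z}e^{-|j|}\sum_{k\ge1}k^{-2}\Big)\le5e^{-t},$$

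we then have $|\xi|\le\sqrt n+\sqrt t$ and, for all $j$ and $k$,

$$S(z_{j,k})-S(\pi_{j+1}(z_{j,k}))\le6\cdot2^j\big(\sqrt{2\log k}+\sqrt{|j|}+\sqrt t\big). \tag{9}$$

*The chain.* Suppose that these inequalities hold. Given $a\in A$, define $R>0$ by

$$R^2=|a|^2+\rho^2+t/\epsilon^2 .$$

We have to show that $S(a)\le R^2$. Note that $R\ge\rho$, $\sqrt t\le\epsilon R$ and $R\ge100$.

Let $l$ be the integer with $2^{l-2}<\epsilon R^2/\sqrt n\le2^{l-1}$. Put $a_l=\pi_l(a)$ and $a_{j+1}=\pi_{j+1}(a_j)$ for $j\ge l$. By (7), every $a_j$ lies in $A_R$, and $a_j=0$ once $2^j\ge R$. With the possibly empty set $J=\{j\ge l:2^j<R\}$ we therefore have

$$S(a)=S(a)-S(a_l)+\sum_{j\in J}\big(S(a_j)-S(a_{j+1})\big).$$

Since $|a-a_l|\le\min\{2^l,2R\}$, the Cauchy–Schwarz inequality gives

$$S(a)-S(a_l)\le2^l\sqrt n+2R\sqrt t\le6\epsilon R^2.$$

By (8) and (9), the $j$-th summand is at most $6\cdot2^j\big(\sqrt2H(2^j)+\sqrt{|j|}+\sqrt t\big)$, where $H(u)=\sqrt{\log N(u/4,A_R)}$ is nonincreasing. Using (6), $\sum_{j\in J}2^j\le2R$, $\sum_{j<0}2^j|j|=2$ and $R\ge100$, we find

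$$\sum_{j\in J}2^jH(2^j)\le2\sum_{j\in J}\int_{2^{j-1}}^{2^j}H(u)\,du\le2\epsilon R^2,$$

$$\sum_{j\in J}2^j\sqrt{|j|}\le2+2R\sqrt{\log_2R}\le7\epsilon R^2,\qquad\sum_{j\in J}2^j\sqrt t\le2\epsilon R^2 .$$

Altogether $S(a)\le\big(6+6(3+7+2)\big)\epsilon R^2\le R^2$. $\square$

### 3.2 Proof of Theorem 2

*Scaling.* Let $b=8\kappa\beta_n=\epsilon c_1\beta_n$. Divide $Y_i$, $\bar Y_i$, $m$, $L_n$ and all members of $\mathcal F_n$ by $b$, divide $\delta_n$ by $b^2$, and keep the notation. This does not affect (1) or (4). Put

$$\rho^2=n\delta_n,\qquad\lambda=\epsilon^2/4,\qquad\mathcal G=\{f-h:f\in\mathcal F_n\},\qquad W=Y_1^n-m(X_1^n).$$

In the new units the claimed probability is $1-12e^{-\lambda\rho^2}$. The functions in $\mathcal G$ and the function $h-m$ are bounded in absolute value by $1/4$. Condition (3) becomes

$$\int_{\epsilon\delta}^{\sqrt\delta}\sqrt{\log\mathcal N_2(u/4,\mathcal F_n(h,\delta),x_1^n)}\,du\le\epsilon\sqrt n\,\delta\qquad(\delta\ge\delta_n).$$

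Setting $\delta=R^2/n$ and substituting $u/\sqrt n$ for $u$ shows that $A=\{g(x_1^n):g\in\mathcal G\}$ satisfies (6) for every $x_1^n$. Also $0\in A$, because $h\in\mathcal F_n$.

*The random part.* Define

$$\begin{aligned}
U_1&=\sup_{g\in\mathcal G}\big(8\langle W,g(\bar X_1^n)\rangle-|g(\bar X_1^n)|^2\big),\\
U_2&=\sup_{g\in\mathcal G}\big(n\|g\|^2-3|g(X_1^n)|^2\big),\\
U_3&=|(h-m)(X_1^n)|^2-2n\|h-m\|^2 .
\end{aligned}$$

We claim that

$$\mathbf P\big\{\max\{U_1,U_2,U_3\}>3\rho^2\big\}\le12e^{-\lambda\rho^2}. \tag{10}$$

By (A3), the conditional law of $W$ given $(X_1^n,\bar X_1^n)$ equals its conditional law given $X_1^n$. Under this law the variables $\xi_i=8W_i$ are independent and centred, and $\mathbf Ee^{\xi_i^2}\le e$ by (5). Lemma 1 with $\Phi(a)=a$ and $t=2\epsilon^2\rho^2$ gives $\mathbf P\{U_1>3\rho^2\}\le5e^{-\lambda\rho^2}$.

For $U_2$, let $X_1',\dots,X_n'$ have law $\mu$ and let $\tau_1,\dots,\tau_n$ be uniform random signs, all independent of each other and of $X_1^n$. Then

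$$\begin{aligned}
\mathbf Ee^{\lambda U_2}
&\le\mathbf E\exp\Big(\lambda\sup_{g\in\mathcal G}\sum_{i=1}^n\big(g(X_i')^2-3g(X_i)^2\big)\Big)\\
&=\mathbf E\exp\Big(\lambda\sup_{g\in\mathcal G}\sum_{i=1}^n\big((2\tau_i-1)g(X_i')^2+(-2\tau_i-1)g(X_i)^2\big)\Big)\\
&\le\mathbf E\exp\Big(2\lambda\sup_{g\in\mathcal G}\sum_{i=1}^n(2\tau_i-1)g(X_i)^2\Big)\\
&\le6e^{2\lambda\rho^2}.
\end{aligned}$$

The first line is Jensen's inequality. The second comes from exchanging $X_i$ and $X_i'$ whenever $\tau_i=-1$. For the third, split the supremum into two identically distributed suprema and use the Cauchy–Schwarz inequality. The fourth is Lemma 1, applied given $X_1^n$ with $\xi_i=\tau_i$ and $\Phi(a)=(2a_1^2,\dots,2a_n^2)$, which is 1-Lipschitz on $[-1/4,1/4]^n$. Hence $\mathbf P\{U_2>3\rho^2\}\le6e^{-\lambda\rho^2}$.

Finally, a random variable $V$ with values in $[0,1]$ satisfies $\mathbf Ee^V\le1+2\mathbf EV\le e^{2\mathbf EV}$. Taking $V=(h-m)^2(X_i)$ gives $\mathbf Ee^{U_3}\le1$, so $\mathbf P\{U_3>3\rho^2\}\le e^{-3\rho^2}$. This proves (10).

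*The deterministic part.* Suppose that $U_1,U_2,U_3\le3\rho^2$, and put $z=\sqrt{nZ_n(h)}$. Each of the quantities

$$\rho,\qquad\sqrt n\,\|h-m\|,\qquad|\bar Y_1^n-Y_1^n|,\qquad|f(\bar X_1^n)-f(X_1^n)|\quad(f\in\mathcal F_n)$$

is at most $z$. The bound on $U_3$ gives $|(h-m)(X_1^n)|^2\le2n\|h-m\|^2+3\rho^2\le(2z)^2$. Therefore $\bar Y_1^n-h(\bar X_1^n)=W+v$, where

$$v=(\bar Y_1^n-Y_1^n)+(m-h)(X_1^n)+\big(h(X_1^n)-h(\bar X_1^n)\big)$$

satisfies $|v|\le4z$.

Let $a=(\bar m_n-h)(\bar X_1^n)$. By (1) we have $|W+v-a|^2\le|W+v|^2$. Together with the bound on $U_1$ this yields

$$|a|^2\le2\langle W,a\rangle+2\langle v,a\rangle\le\frac{|a|^2+3z^2}4+\frac{|a|^2}2+32z^2 .$$

Thus $|a|^2\le131z^2$, so $|a|\le12z$. The triangle inequality now gives

$$|\bar m_n(\bar X_1^n)-m(X_1^n)|\le12z+z+2z=15z$$

and

$$|(\bar m_n-h)(X_1^n)|\le12z+z+z=14z.$$

By the bound on $U_2$, we have $n\|\bar m_n-h\|^2\le3(14z)^2+3z^2\le(25z)^2$. Hence $\sqrt n\,\|\bar m_n-m\|\le26z$. Since $26^2=676$, this proves (4). $\square$

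### 3.3 Proof of Theorem 1

For large $n$ we have $\delta_n>0$, so there is a nonrandom $h\in\mathcal F_n$ with $\|h-m\|^2\le\inf_{f\in\mathcal F_n}\|f-m\|^2+\delta_n$. For this choice $Z_n(h)\le2Z_n$.

Since $\beta_n>1$, passing from (2) with $g=h$ to (3) enlarges the left-hand side, shortens the range of integration and does not increase the integrand. So (3) holds. By Theorem 2, both errors are at most $1352\,Z_n$ outside an event of probability at most

$$12\exp\Big(-\frac{n\delta_n}{4c_1^2\beta_n^2}\Big),$$

and this tends to zero. $\square$
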